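\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\str}{str}

\title{The Pass Complexity of Projective Clustering\\ on Streams with Deletions}
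\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projective clustering asks for $s$ subspaces of dimension $k$ that minimize the sum of the $p$-th powers of the distances from the rows of a matrix to their nearest subspace. Adaptive sampling approaches the problem one basis vector at a time. Mahabadi, Razenshteyn, Woodruff, and Zhou (STOC 2020) sought to collapse these rounds into one pass over a stream with deletions, with the goal of finding a subspace that contains a good clustering. We show that for the clustering itself, the rounds cannot be collapsed.

Consider streams of at most $n$ insertions and deletions of whole rows, with integer entries bounded by $n$. Fix $k\ge3$, $s\ge2$, and $p\ge1$. We prove that for some $c=c(k,s,p)>0$, every algorithm that makes $(s-1)\lfloor(k-1)/2\rfloor$ passes needs $n^c$ bits to estimate the optimal cost within a factor of $n^c$, already in dimension $k+1$. With one pass fewer, the same bound holds for finding a solution, even one that uses $n^c$ subspaces. Conversely, $ks+1$ passes and $\poly(d/\eps)\polylog n$ bits suffice to compute an $\eps$-core-set in dimension $d$. Thus, in this range of parameters, $\Theta(ks)$ passes are necessary and sufficient for subpolynomial space. One pass is known to suffice if there are no deletions or if $s=1$ (for $p=2$, for example). For entrywise updates and fixed $k,s\ge2$, we also show that finding a solution within any finite factor in $P$ passes takes $\Omega(n/P)$ bits.
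\end{abstract}

\section{Introduction}
Many datasets are poorly described by one low-dimensional subspace but well described by a few. Projective clustering is the summarization task that captures this. Given a matrix $\A$ with rows in $\R^d$, we seek a union $H=H_1\cup\dots\cup H_s$ of $k$-dimensional linear subspaces that minimizes
\[\cost(H)=\sum_{a\in\A}\dist(a,H)^p.\]
We write $\OPT_s$ for the minimum. The case $s=1$ is subspace approximation, which for $p=2$ is low-rank approximation.

Streaming algorithms for the problem are studied in three models. In the \emph{row-arrival} model, rows are only inserted. In a \emph{dynamic} stream, whole rows are inserted and deleted. In a \emph{turnstile} stream, each update changes one entry of $\A$. For fixed $k$ and $s$ and polynomially bounded integer entries, the first model is well understood. There are core-sets of polylogarithmic size \cite{EV05,VX12,TWZBF22}, and merge-and-reduce turns them into one-pass algorithms (see \cite[Section 9]{FSS20} for $p=2$).

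Several neighboring problems remain solvable in one pass when deletions are allowed. They include subspace approximation for $p=2$, where it is enough to maintain $\A^\top\A$, and for $p=1$ \cite{LSW18}. They also include clustering with point centers \cite{FS05,BFLSY17}, and width and $\eps$-kernels in fixed dimension \cite{AN12,Cha16}. Projective clustering combines the first two tasks, so one might expect the same for it.

Mahabadi, Razenshteyn, Woodruff, and Zhou \cite{MRWZ20} took up this question through adaptive sampling \cite{DV07}, which picks each new row according to its distance from the rows picked so far. Their Theorem 1.6 states that one turnstile pass yields $\poly(k,s,1/\eps)$ noisy rows whose span contains a $(1+\eps)$-approximate clustering. This reduces the dimension, but it does not locate the $s$ subspaces inside the span or give their cost. It leaves open how much adaptivity is needed to finish the job.

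\subsection{Our Contributions}
We determine the number of passes up to a constant factor for all fixed $k\ge3$ and $s\ge2$. Throughout, $n$ bounds the length of the stream, the dimension $d$, and the absolute values of the entries, which are integers. Let
\[J=(s-1)\left\lfloor\frac{k-1}{2}\right\rfloor .\]

\begin{theorem}\label{thm:main}
Fix $k\ge3$, $s\ge2$, and $p\ge1$, and let $d=k+1$. There is $c=c(k,s,p)>0$ such that for all large $n$, each of the following tasks requires more than $n^c$ bits on dynamic streams, for randomized algorithms with success probability $2/3$:
\begin{enumerate}
\item estimating $\OPT_s$ within a factor of $n^c$ in $J$ passes;
\item finding, in $J-1$ passes, at most $n^c$ subspaces of dimension $k$ whose union has cost at most $n^c\OPT_s$.
\end{enumerate}
(See Section~\ref{sec:dynamic}.)
\end{theorem}

The bound applies to arbitrary algorithms, not only to linear sketches. The hard streams have polynomial length and never delete an absent row, although they contain repeated rows. The same proof covers fitting $s$ affine hyperplanes in $\R^k$. In particular, estimating the cost of fitting \emph{two planes in $\R^3$} in one pass takes polynomial space.

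\paragraph{A matching algorithm.}
Spending one pass on each basis vector is enough. An \emph{$\eps$-core-set} is a weighted set of rows that preserves the cost of every solution within a factor of $1\pm\eps$.

\begin{theorem}\label{thm:upper}
Fix $p\ge1$. For all $k,s\ge1$ and $0<\eps<1$, there is an algorithm that makes $ks+1$ passes over a dynamic stream and outputs an $\eps$-core-set with probability at least $2/3$. It uses $\poly(d/\eps)\,(ks\log n)^{O(ks)}$ bits. (See Section~\ref{sec:upper}.)
\end{theorem}

For $k\ge3$ and $s\ge2$ we have $J\ge ks/8$, so the number of passes needed to approximate $\OPT_s$ in subpolynomial space is $\Theta(ks)$. The ratio of the two bounds tends to $2$ as $k$ and $s$ grow. Our lower bound does not cover $k\le2$, and the exponent $c$ that we obtain is exponentially small in $ks$.

\paragraph{Turnstile streams.}
With entrywise updates, additional passes help very little.

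\begin{theorem}\label{thm:turnstile}
Fix $k,s\ge2$ and $p\ge1$, and let $d=k+1$. A $P$-pass turnstile algorithm that, with probability $2/3$, finds $s$ subspaces of dimension $k$ whose cost is within any finite factor of $\OPT_s$ uses $\Omega(n/P)$ bits. (See Section~\ref{sec:turnstile}.)
\end{theorem}

So the guarantee stated in \cite{MRWZ20} cannot be strengthened to return the clustering. This theorem is a short reduction from set-disjointness, in the spirit of the turnstile lower bounds for $k$-means of Dexter, Drineas, Woodruff, and Yasuda \cite{DDWY23}. The reduction splits a row between two players, which is impossible in a dynamic stream.

The closest results to Theorem~\ref{thm:main} that we know are the polynomial lower bounds for diameter in dynamic streams, in general metrics \cite{KPSW25} and in Euclidean space of logarithmic dimension \cite{GH26}. Our instances have constant dimension, where diameter and width are easy.

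\subsection{Techniques}
\paragraph{Truncating the distance.}
We place the instance in a thin slab around one of the $s$ subspaces. This caps the cost of every row. A row slightly off the other $s-1$ subspaces then costs about as much as a row very far from them. The hard instance has heavy \emph{near} rows that lie on those subspaces and are almost free, light \emph{far} rows scattered through the slab, and possibly a few \emph{signal} rows of intermediate weight just off the subspaces. The signal rows dominate the cost when they are present.

\paragraph{Hiding rows from linear measurements.}
A linear sketch assigns a vector $\varphi(a)\in\R^r$ to every possible row and stores the sum of these vectors. We show that for \emph{every} such map, the vector of a point close to a random line is usually a combination, with small coefficients, of the vectors of points on the line and of a few far points. Random multiplicities on the near and far rows therefore mask the signal. The reason is that averaging a bounded function along a random line makes it smoother. This is the classical gain of half a derivative for the Radon transform \cite{Nat86}, which we apply to a normalized version of $\varphi\varphi^\top$. A related phenomenon for points and lines appears in the separation of sign-rank from discrepancy \cite{HHL20}.

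\paragraph{Many passes.}
We replace the signal by a small copy of another instance, as is done in multi-pass lower bounds for low-dimensional linear programming \cite{CC07,AKZ19}. A direct recursion would spend a whole subspace on each level and give $\Omega(s)$ passes. Instead, one hyperplane contains the near rows of $\lfloor(k-1)/2\rfloor$ consecutive levels, and each level reveals only two more of its dimensions.

\paragraph{From algorithms to linear measurements.}
Algorithms that tolerate deletions can be replaced by linear sketches when streams may be extremely long \cite{LNW14}, also for several passes \cite{AHLW16}. This can fail for restricted streams \cite{KP20}. One-pass versions for polynomial-length streams were given for modular updates by Hosseini, Lovett, and Yaroslavtsev \cite{HLY19} and for integer updates by Jiang, Liu, and Yu \cite{JLY26}. We need several passes and polynomial length together, so we prove a suitable statement directly.

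As in \cite{HLY19}, the stream consists of many random blocks followed by one correcting block. An entropy argument shows that exchanging a typical block for another one with the same effect on the memory barely changes the probability of a transcript. After smoothing, the gradient of this probability with respect to the input lies almost entirely in a low-dimensional space. That space plays the role of the sketch.

\paragraph{Paper Organization.}
Section~\ref{sec:upper} gives the algorithm. Section~\ref{sec:hide} proves the geometric hiding lemma, and Section~\ref{sec:linear} transfers such lemmas to streaming algorithms. Section~\ref{sec:lower} derives the lower bounds.

\subsection{Preliminaries}
A dynamic stream defines a multiset of rows. Each update inserts or deletes one copy of a row, and multiplicities stay nonnegative at all times. Sums over $\A$ count multiplicity. For the lower bounds, an algorithm with $S$ bits is any machine with $2^S$ states. Its transitions may depend on the pass number and on a random string that is not charged to its space. Its output is a function of the final state and that string.

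We write $\norm{\cdot}$ for the Euclidean or operator norm and $\norm{\cdot}_F$ for the Frobenius norm. Logarithms are in base two. The algorithm uses two known tools.

\paragraph{$L_1$ sampling.}
Jayaram and Woodruff \cite{JW18} sample a coordinate $i$ of an integer vector $f$ under updates with probability $|f_i|/\norm{f}_1$. The space is polylogarithmic in the dimension and the stream length, and the error and failure probabilities are arbitrarily small inverse polynomials. We apply this to the vector of multiplicities. Given a predicate on rows that is known before a pass, we can thus draw a uniformly random row satisfying it with $\poly(d,\log n)$ bits. The row is recovered exactly, since it is the name of the coordinate.

\paragraph{Sensitivity sampling.}
The \emph{sensitivity} of a row $a$ is the supremum of $\dist(a,H)^p/\cost(H)$ over solutions $H$ of positive cost.

\begin{theorem}[\cite{FL11,FSS20}]\label{thm:sens}
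Let $\mu(a)>0$ bound the sensitivity of $a$, and let $\mathfrak S=\sum_{a\in\A}\mu(a)\ge2$. Let $V$ bound the VC dimension of the sets $\{a:\dist(a,H)^p\ge t\mu(a)\}$, as $H$ and $t$ vary. Draw $O(\eps^{-2}V\mathfrak S\log\mathfrak S)$ rows independently with probabilities $\mu(a)/\mathfrak S$, and weight each by the inverse of its expected number of draws. The result is an $\eps$-core-set with probability at least $9/10$.
\end{theorem}

Each of these sets is defined by $s$ polynomial inequalities of constant degree in $dks+1$ parameters. Hence $V=O(dks\log(2s))$ by \cite{GJ95}.

\section{Adaptive Sampling on Dynamic Streams}\label{sec:upper}
\paragraph{High level idea.}
We sample a row, guess which subspace serves it, and split the rows by their distance to the span of the rows assigned to that subspace. The sizes of the resulting classes bound the sensitivities. Splitting by dyadic distances comes from the offline constructions of \cite{EV05,VX12,TWZBF22}. Here the representatives are random, and each level of the recursion takes one pass.

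\subsection{Algorithm Description}
We ignore zero rows. The \emph{scale} of a row $a$ with respect to a subspace $L\not\ni a$ is $\lfloor\log\dist(a,L)\rfloor$. If $L$ is spanned by at most $k$ rows, this distance is a ratio of volumes of integer parallelepipeds, so it lies in $[n^{-2k},n^2]$. There are therefore $O(k\log n)$ scales.

We build a forest. Each node $\nu$ has $s$ lists $V_1,\dots,V_s$ of at most $k$ rows each, and a class $C_\nu$ of rows of $\A$ that is stored as a predicate.

\begin{algorithm}[ht]
\caption{One sampling forest}\label{alg:forest}
\begin{algorithmic}[1]
\State For each scale with respect to $\{0\}$, create a root with empty lists whose class consists of the rows of that scale.
\For{pass $t=1,\dots,ks$}
\For{each node $\nu$ of depth $t-1$ with $C_\nu\ne\emptyset$, in parallel}
\State Draw a uniformly random row $v\in C_\nu$.
\For{each $i$ with $|V_i|<k$, and each scale}
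\State Create a child in which $v$ is appended to $V_i$. Its class consists of the rows of $C_\nu$ that have this scale with respect to the span of the new list.
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{lemma}\label{lem:forest}
Fix a row $a$ and a solution $H$. With probability at least $1/2$, some node $\nu$ has $a\in C_\nu$ and
\[\dist(a,H)^p\le K\,\frac{\cost(H)}{|C_\nu|},\qquad\text{where }K=2(ks+1)\big(3^{k+1}(k+2)\big)^p.\]
\end{lemma}
\begin{proof}
For the analysis, draw a random row also at each nonempty node of depth $ks$. Walk down from the root whose class contains $a$. At each node, let $H_i$ be the subspace nearest to the drawn row, and append that row to list $i$. Stop if the list now has $k+1$ rows or spans $a$. Otherwise move to the child for $i$ whose class contains $a$. The walk visits at most $ks+1$ nodes. Let $\nu$ be the last one.

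The classes on the walk are nested. By Markov's inequality at each node, with probability at least $1/2$ every drawn row is within distance $R$ of $H$, where $R^p=2(ks+1)\cost(H)/|C_\nu|$. Assume this.

Let $v_1,\dots,v_l$ be the list that stopped the walk, let $H_i$ be its subspace, and let $g_1,\dots,g_l$ be its unnormalized Gram--Schmidt vectors. The rows $a,v_j,\dots,v_l$ have the same scale with respect to $\spn(v_1,\dots,v_{j-1})$. Their distances to this span are thus at most $2\norm{g_j}$, and their coefficients on $g_j$ are at most $2$ in absolute value. It follows that
\[\dist(g_j,H_i)\le R+2\sum_{j'<j}\dist(g_{j'},H_i),\qquad\text{so}\qquad\dist(g_j,H_i)\le3^{j-1}R.\]
Hence the projection of $a$ onto $\spn(v_1,\dots,v_l)$ is within $3^{k+1}R$ of $H_i$. If the list spans $a$, we are done.

Otherwise $l=k+1$. The squared distances of $k+1$ orthonormal vectors to $H_i$ sum to at least $1$, so $\min_j\norm{g_j}\le\sqrt{k+1}\,3^kR$. The distance from $a$ to its projection is at most $2\min_j\norm{g_j}$. Altogether $\dist(a,H_i)\le3^{k+1}(k+2)R$.
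\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Build $O(\log n)$ independent forests in parallel. They have $Q=(ks\log n)^{O(ks)}$ nonempty nodes in total. For each row, apply Lemma~\ref{lem:forest} to a solution that attains at least half of its sensitivity. By a union bound over the rows, with probability $1-1/n$ every sensitivity is at most
\[\mu(a)=2K\sum_{\nu:\,a\in C_\nu}\frac1{|C_\nu|}.\]
These bounds sum to $2KQ$. To sample proportionally to $\mu$, choose a uniformly random nonempty node and then a uniformly random row of its class.

In pass $ks+1$, count every class and draw from each as many rows as Theorem~\ref{thm:sens} could require. Afterwards, choose the nodes, use the stored draws, and compute the weights from the counts. The space is as claimed. If there would be more than $n$ samplers, we store the stream instead, so the total error of the samplers is negligible.
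\end{proof}

\section{Hiding Rows Near a Random Subspace}\label{sec:hide}
In this section, constants in $O(\cdot)$ depend only on $k$.

\subsection{The Gadget}
Let $1\le\ell\le k-2$, and let $m\ge1$ and $1/\alpha\ge7$ be integers. Put
\[\cB=[-7,7]^{k-1}\times\{1\},\qquad\cC=[1,2]^{k-\ell-1}\times\{1\},\]
and index the coordinates of $\cC$ by $\ell+1,\dots,k$. Draw $u,v$ uniformly from $[0,1]^\ell$. For $c\in\R^{k-\ell}$ and $\xi\in\R^\ell$, define
\[z(c,\xi)=(c_{\ell+1}u+c_{\ell+2}v+\alpha\xi,\ c)\in\R^k.\]

\begin{definition}
An \emph{$(\ell,\alpha,m)$-gadget} consists of $u$, $v$, and the following, with all draws independent:
\begin{itemize}
\item a uniform center $c\in\cC$, which defines the linear map
\[Tx=z\big(x_kc+\alpha(x_{\ell+1},\dots,x_{k-1},0),\ (x_1,\dots,x_\ell)\big);\]
\item $1/\alpha$ \emph{near} points $z(c',0)$, each with its own uniform $c'\in\cC$;
\item $m$ \emph{far} points, uniform in $\cB$.
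\end{itemize}
\end{definition}

\begin{observation}\label{obs:map}
The near points and $T\cB$ lie in $\cB$, and $\norm{T^{-1}}=O(1/\alpha)$. Suppose the normal of a linear hyperplane $H$ is supported on the first $\ell$ coordinates. Then $TH$ contains the near points, and its normal is supported on the first $\ell+2$ coordinates.
\end{observation}
\begin{proof}
For $x\in\cB$, the last $k-\ell$ coordinates of $Tx$ lie in $[0,3]$, so the first $\ell$ lie in $[-1,7]$. The near points are handled in the same way. If $z=Tx$, then $x_k=z_k$, $\alpha x_i=z_i-c_iz_k$ for $\ell<i<k$, and
\[\alpha(x_1,\dots,x_\ell)=(z_1,\dots,z_\ell)-z_{\ell+1}u-z_{\ell+2}v.\]
The remaining claims follow from these formulas.
\end{proof}

\subsection{Analysis}
We first show that a small shift barely changes the average of a bounded function over the near points.

\begin{lemma}\label{lem:smooth}
Let $g$ be a measurable function from $\R^{k-1}\times\{1\}$ to a Euclidean space, with $\norm g\le1$ and $g=0$ outside $\cB$. For every $\xi\in[-7,7]^\ell$,
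\[\E_{u,v}\norm{\E_{c\in\cC}\big[g(z(c,\xi))-g(z(c,0))\big]}^2=O(\alpha).\]
\end{lemma}
\begin{proof}
By convexity, we may fix all coordinates of $c$ except $t=c_{\ell+1}$. Write $g(x,t)$ for the resulting function of the first $\ell+1$ coordinates, and $\hat g(\theta,t)$ for its Fourier transform in $x\in\R^\ell$. The vector $x=c_{\ell+2}v$ has density at most $1$. The expectation is therefore at most
\begin{multline*}
\E_u\int_{\R^\ell}\norm{\int_1^2\big[g(x+tu+\alpha\xi,t)-g(x+tu,t)\big]\,dt}^2dx\\
=\int_{\R^\ell}\big|e^{2\pi i\alpha\langle\theta,\xi\rangle}-1\big|^2\ \E_u\norm{\int_1^2\hat g(\theta,t)\,e^{2\pi it\langle\theta,u\rangle}\,dt}^2d\theta,
\end{multline*}
by Plancherel's identity. The first factor of the integrand is at most $4\pi\alpha\norm\theta_\infty\norm\xi_1$. The variable $\langle\theta,u\rangle$ has density at most $1/\norm\theta_\infty$. So by Plancherel's identity in $t$, the second factor is at most $\norm\theta_\infty^{-1}\int_1^2\norm{\hat g(\theta,t)}^2dt$. The whole expression is at most
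\[4\pi\alpha\norm\xi_1\int_1^2\!\!\int_{\R^\ell}\norm{g(x,t)}^2\,dx\,dt=O(\alpha).\qedhere\]
\end{proof}

\begin{lemma}[Hiding]\label{lem:hide}
Fix a measurable map $\varphi:\cB\to\R^r$ and a point $x\in\cB$. With probability $1-O(r/m+r\alpha^{1/4})$ over the gadget, $\varphi(Tx)$ is a linear combination of the values of $\varphi$ at the near and far points, with all coefficients at most $\alpha^{1/8}$ in absolute value.
\end{lemma}
\begin{proof}
Let $\xi=(x_1,\dots,x_\ell)$. Shifting the center by $\alpha(x_{\ell+1},\dots,x_{k-1},0)$ changes its law by $O(\alpha)$ in total variation. It therefore suffices to prove the claim for $z^*=z(c,\xi)$ in place of $Tx$.

Call $z\in\cB$ \emph{regular} if $\varphi(z)$ is a combination of the far values whose coefficient vector has norm at most $1$. Equivalently, $\varphi(z)$ has leverage score at most $1/2$ among these $m+1$ vectors. The scores sum to at most $r$. By symmetry, a uniform point of $\cB$ is irregular with probability at most $2r/(m+1)$. The point $z^*$ is independent of the far points and has density at most $1$ on $\cB$. So it is regular with probability $1-O(r/m)$.

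Fix the far points, and let $\Sigma$ be the sum of $\varphi\varphi^\top$ over them. Set $\psi(z)=(\Sigma^\dagger)^{1/2}\varphi(z)$ for regular $z$ and $\psi(z)=0$ elsewhere. Then $\norm\psi\le1$, and $\varphi=\Sigma^{1/2}\psi$ on regular points. Moreover, any vector $\Sigma^{1/2}w$ is a combination of the far values with coefficient norm at most $\norm w$.

Let $M=\E_c\,\psi(z^*)\psi(z^*)^\top$, and let $\widehat M$ be the average of $\psi\psi^\top$ over the near points. We apply Lemma~\ref{lem:smooth} to $g=\psi\psi^\top$ with the Frobenius norm. Given $u$ and $v$, the matrix $\widehat M$ is an average of $1/\alpha$ independent terms of norm at most $1$, so its variance is at most $\alpha$. Together these give
\[\E\,\|M-\widehat M\|_F=O(\sqrt\alpha).\]
Let $\Pi$ project onto the eigenvectors of $\widehat M$ with eigenvalue at most $\sqrt\alpha$. It does not depend on $c$, so
\[\E\norm{\Pi\psi(z^*)}^2=\E\tr(\Pi M)\le r\sqrt\alpha+\sqrt r\,\E\,\|M-\widehat M\|_F=O(r\sqrt\alpha).\]
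By Markov's inequality, $\norm{\Pi\psi(z^*)}\le\alpha^{1/8}$ with probability $1-O(r\alpha^{1/4})$.

On the range of $I-\Pi$, the sum of $\psi\psi^\top$ over the near points has eigenvalues above $\alpha^{-1/2}$. Hence $(I-\Pi)\psi(z^*)=\sum_i\lambda_i\psi(z_i)$, where the $z_i$ are the regular near points and $\norm\lambda\le\alpha^{1/4}$. If $z^*$ is regular, multiplying by $\Sigma^{1/2}$ gives
\[\varphi(z^*)=\sum_i\lambda_i\varphi(z_i)+\Sigma^{1/2}\Pi\psi(z^*).\]
The last term is a combination of the far values with coefficients at most $\norm{\Pi\psi(z^*)}$.
\end{proof}

\section{From Streaming Algorithms to Linear Measurements}\label{sec:linear}
This section uses no geometry, and its constants are absolute. Let $U$ be a universe of $N$ possible rows, and let $e_a\in\R^U$ be the indicator vector of $a\in U$. We consider inputs in which each layer hides the next one from every fixed linear sketch.

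\begin{definition}\label{def:layer}
A \emph{$(J,r,\eta)$-layered instance}, where $0<\eta<1$, has independent random variables $\Theta=(\Theta_1,\dots,\Theta_J)$ and disjoint finite index sets $I_1,\dots,I_{J+1}$. Each $i\in I_j$ has a fixed \emph{width} $\sigma_i>0$ and a row $a_i\in U$ determined by $\Theta_1,\dots,\Theta_{\min(j,J)}$. For each $j\le J$ there is a number $\beta_j$ such that:
\begin{enumerate}
\item[(i)] For every value of $\Theta_1,\dots,\Theta_{j-1}$ and every $\varphi:U\to\R^r$, the following holds with probability at least $1-\eta$. Every $\varphi(a_{i'})$ with $i'\in I_{j+1}$ is a combination of the $\varphi(a_i)$, $i\in I_j$, with coefficients in $[-\beta_j,\beta_j]$.
\item[(ii)] The number $\rho_j=\beta_j\sum_{i'\in I_{j+1}}\sigma_{i'}$ satisfies $\sum_{i\in I_j}2\rho_j/\sigma_i\le\eta$.
\end{enumerate}
Draw independent weights $w_i$, uniform in $[0,\sigma_i]$ in the first $J$ layers and equal to $\sigma_i$ in the last. For $0\le j\le J+1$, let $y^{(j)}=\sum_{i\in I_1\cup\dots\cup I_j}w_ie_{a_i}$.
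\end{definition}

\paragraph{The stream.}
Fix a space bound $S$ and an integer $\Lambda\ge N$. Put $b=\Lambda^2$ and $L=JSb^4$. Fix a smooth probability density supported on $[0,1]$, and let $\zeta\in[0,b]^U$ have independent coordinates drawn from its dilation by $b$.

For $y\in\R_{\ge0}^U$, the random stream $\str(y)$ has final multiplicities
\[Y=\lfloor\Lambda^3y+\zeta\rfloor.\]
It begins with $L$ blocks that insert independent uniform vectors $X_1,\dots,X_L\in\{0,1\}^U$, each in a fixed order. A last block applies $Y-\sum_tX_t$ one coordinate at a time, using only insertions or only deletions for each coordinate. Multiplicities are never negative, and the length is at most $2NL+\Lambda^3\norm y_1+Nb$.

\begin{theorem}\label{thm:layer}
Consider a $(J,r,\eta)$-layered instance whose widths sum to at most $W$, where $W\ge1$. Suppose $r\ge2JS+\log(2/\eta)$. For every $J$-pass algorithm with $S$ bits, the outputs on $\str(y^{(J)})$ and $\str(y^{(J+1)})$ are within total variation distance $J\big(3\eta+O(WN^5/\Lambda)\big)$.
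\end{theorem}

\subsection{Transcripts}
By convexity, we may fix the random string of the algorithm. Its transitions are then defined on all update sequences, so we can run it with any target $Y\in\Z^U$. We append one idle pass.

View the $L+1$ blocks as players who speak in cyclic order. Each message is the state at the end of the speaker's block. Choose $t\in[L]$ uniformly and independently. For $0\le j\le J$, let $\pi_j$ be the sequence of all messages sent before the $(j+1)$-st message of player $t$. In particular, $\pi_J$ determines the output.

The tuples of blocks consistent with a sequence $\pi$ of messages form a product $A_1(\pi)\times\dots\times A_{L+1}(\pi)$. Here $A_t(\pi)$ consists of the blocks that turn each message received by player $t$ into the reply recorded in $\pi$. We call $A_t(\pi)$ the \emph{cell} of $\pi$.

\begin{lemma}\label{lem:uniform}
Fix $Y\in\Z^U$ and $j\le J$. Replacing $X_t$ by a fresh uniform element of $A_t(\pi_j)$ changes the law of $(t,\pi_j,X_t)$ by at most $b^{-2}$ in total variation.
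\end{lemma}
\begin{proof}
Let $\tau$ be the transcript of the first $j$ passes, and put $q(\tau)=\prod_{t=1}^L2^{-N}|A_t(\tau)|$. The vectors $X_1,\dots,X_L$ and the $j$ messages of the last player determine $\tau$. Hence $\sum_\tau q(\tau)\le2^{jS}$.

Given $\tau$, the tuple $(X_1,\dots,X_L)$ is uniform on a subset of $\prod_{t\le L}A_t(\tau)$ of relative size $\Pr[\tau]/q(\tau)$. By Jensen's inequality, its expected relative entropy with respect to the uniform law on this product is
\[\E\log\frac{q(\tau)}{\Pr[\tau]}\le\log\sum_\tau q(\tau)\le jS.\]
By the chain rule, for uniform $t$, the law of $X_t$ given $(\tau,X_1,\dots,X_{t-1})$ has expected relative entropy at most $jS/L\le b^{-4}$ with respect to the uniform law on $A_t(\tau)$. These conditioning variables determine $\pi_j$, which contains $\tau$, and $A_t(\pi_j)=A_t(\tau)$. Convexity and Pinsker's inequality finish the proof.
\end{proof}

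Let $x,x'$ be independent uniform elements of $A_t(\pi)$, and put $C_\pi=\E(x-x')(x-x')^\top$. Define $F(\pi)\subseteq\R^U$ to be the span of the eigenvectors of $C_\pi$ with eigenvalue at most $1/(4N^2)$. It depends only on the cell. Informally, it consists of the linear measurements that the algorithm has taken of block $t$.

\begin{lemma}\label{lem:dim}
For every $Y$ and $j\le J$, we have $\dim F(\pi_j)\le r$ with probability at least $1-\eta$.
\end{lemma}
\begin{proof}Fix $t$. The cell is determined by $2j$ messages, so there are at most $2^{2JS}$ possible cells. The cell contains $X_t$, which is uniform. Hence it has size at least $\eta2^{N-2JS}$ with probability at least $1-\eta$.

Let $h=\dim F(\pi_j)$. Take a basis matrix of this space and coordinates $a_1,\dots,a_h$ that maximize the absolute value of its $h\times h$ minor. By Cramer's rule, there is a basis $f_1,\dots,f_h$ with $\norm{f_i}_\infty\le1$ whose restriction to these coordinates is the identity matrix. For $x$ uniform in the cell, $\langle f_i,x\rangle$ has variance at most $1/(8N)$.

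By Chebyshev's inequality, for at least half of the cell all $h$ of these inner products differ from their means by less than $1/2$. Two such vectors that agree outside $a_1,\dots,a_h$ must be equal. So the cell has at most $2^{N-h+1}$ elements, and $h\le2JS+\log(2/\eta)$.
\end{proof}

\subsection{The Gradient of the Likelihood}
For fixed $j$ and $t$, let $P_\pi(Y)$ be the probability that $\pi_j=\pi$ when the target is $Y$. For $y\in\R^U$, define the smooth function
\[Q_\pi(y)=\E_\zeta\,P_\pi(\lfloor y+\zeta\rfloor).\]
Both families sum to $1$ over $\pi$. Write $\nabla^\perp Q_\pi$ for the component of $\nabla Q_\pi$ orthogonal to $F(\pi)$. Smoothing alone makes the gradient of order $1/b$. The next lemma gains a second factor of $b$ outside $F(\pi)$.

\begin{lemma}\label{lem:grad}
For every $j\le J$ and $y\in\R^U$, we have $\E_t\sum_\pi\norm{\nabla^\perp Q_\pi(y)}=O(N^5/b^2)$.
\end{lemma}
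\begin{proof}
Write $A_{t'}$ for $A_{t'}(\pi)$, and let $x,x'$ be independent and uniform in $A_t$. For $z\in\Z^U$, set
\[G_\pi(z)=\frac{|A_t|}{2^N}\,\Pr\Big[X_{t'}\in A_{t'}\text{ for all }t'\in[L]\setminus\{t\},\ \ z-\sum_{t'\ne t}X_{t'}\in A_{L+1}\Big].\]
With target $Y$, the probability that $\pi_j=\pi$ and that $X_t$ equals a given $x\in A_t$ is $G_\pi(Y-x)/|A_t|$. Thus $P_\pi(Y)=\E_xG_\pi(Y-x)$, and Lemma~\ref{lem:uniform} says that
\[\E_t\sum_\pi\E_x|G_\pi(Y-x)-P_\pi(Y)|\le2b^{-2}.\]
Put $g_\pi(y)=\E_\zeta\,G_\pi(\lfloor y+\zeta\rfloor)$. Then $Q_\pi(y)=\E_xg_\pi(y-x)$, and
\begin{equation}\label{eq:diff}
\E_t\sum_\pi\E_{x,x'}|g_\pi(y-x)-g_\pi(y-x')|\le4b^{-2}.
\end{equation}

We next compare these differences with derivatives. Let $\kappa$ be the density of $\zeta$, and define
\[K(z)=\sum_{a,a'\in U}\ \sup_{\norm v_\infty\le2}|\partial_a\partial_{a'}\kappa(z+v)|,\qquad R_\pi=\int P_\pi(\lfloor z\rfloor)K(z-y)\,dz.\]
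In one variable, $\int\sup_{|v|\le2}|f(z+v)|\,dz\le\int|f|+4\int|f'|$. For a coordinate density of $\zeta$ and its first two derivatives, this gives $1+O(1/b)$, $O(1/b)$, and $O(1/b^2)$. Since $\kappa$ is a product and $b\ge N$, we obtain
\begin{equation}\label{eq:second}
\sum_\pi R_\pi=\int K=O(N^2/b^2).
\end{equation}

For each $x\in A_t$ we have $g_\pi(y')=\int G_\pi(\lfloor z\rfloor-x)\,\kappa(z-x-y')\,dz$. Differentiating twice and averaging over $x$ shows that $\sum_{a,a'}|\partial_a\partial_{a'}g_\pi(y')|\le R_\pi$ throughout the cube $y-[0,1]^U$. On this cube, $\nabla g_\pi$ therefore varies by at most $R_\pi$ in the $\ell_1$ norm. The vector $\nabla Q_\pi(y)$ is an average of values of $\nabla g_\pi$ on the cube. Hence
\begin{equation}\label{eq:taylor}
|\langle\nabla Q_\pi(y),x-x'\rangle|\le|g_\pi(y-x)-g_\pi(y-x')|+R_\pi.
\end{equation}

Finally, let $f$ be a unit vector orthogonal to $F(\pi)$. Then
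\[f=C_\pi C_\pi^\dagger f=\E_{x,x'}\big[\langle x-x',C_\pi^\dagger f\rangle\,(x-x')\big],\]
and the scalar inside the expectation is at most $4N^3$ in absolute value. Thus
\[\norm{\nabla^\perp Q_\pi(y)}\le4N^3\,\E_{x,x'}|\langle\nabla Q_\pi(y),x-x'\rangle|.\]
Summing over $\pi$ and using \eqref{eq:diff}--\eqref{eq:taylor} proves the lemma.
\end{proof}

\subsection{One Layer per Pass}
\begin{proof}[Proof of Theorem~\ref{thm:layer}]
By \emph{run $j$} we mean the run on $\str(y^{(j)})$. Let $\delta_j$ be the total variation distance between the laws of $(\Theta,t,\pi_j)$ in runs $j$ and $j+1$. We have $\delta_0=0$, because $\pi_0$ is sent before the last block is read. It suffices to show, for $1\le j\le J$, that
\begin{equation}\label{eq:step}
\delta_j\le\delta_{j-1}+3\eta+O(WN^5/\Lambda).
\end{equation}

Call $(\Theta,t,\pi_j)$ \emph{good} if the conclusion of Definition~\ref{def:layer}(i) holds when $\varphi(a)$ is the orthogonal projection of $e_a$ onto $F(\pi_j)$. In run $j-1$, the variables $\Theta_j,\dots,\Theta_J$ are independent of $(\Theta_1,\dots,\Theta_{j-1},t,\pi_j)$. By (i) and Lemma~\ref{lem:dim}, the triple is good in that run with probability at least $1-2\eta$.

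The cell $A_t(\pi_j)$ is determined by $(t,\pi_{j-1},X_t)$. So goodness is a function of $(\Theta,t,\pi_{j-1},X_t)$. Applying Lemma~\ref{lem:uniform} in both runs, the laws of this tuple in runs $j-1$ and $j$ differ by at most $\delta_{j-1}+2b^{-2}$. Consequently, in run $j$,
\begin{equation}\label{eq:bad}
\Pr[\text{not good}]\le\delta_{j-1}+2\eta+2b^{-2}.
\end{equation}

Now fix $\Theta$, $t$, and all weights outside layer $j$. The remaining weights $w$ are uniform in the box $\Omega=\prod_{i\in I_j}[0,\sigma_i]$, and all integrals over $w$ below are divided by its volume. Write $y^{(j)}=y(w)$ and $y^{(j+1)}=y(w)+y'$, where $y'$ is fixed. Let $\Omega'=\prod_{i\in I_j}[\rho_j,\sigma_i-\rho_j]$.

For a good $\pi$, there is $v\in[-\rho_j,\rho_j]^{I_j}$, depending on $\pi$ but not on $w$, such that
\[f=y'-\sum_{i\in I_j}v_ie_{a_i}\]
is orthogonal to $F(\pi)$. By (ii) we have $\rho_j\le\sigma_i$, so $\norm f\le W$. For $0\le\lambda\le1$ we have $y(w)+\lambda f=y(w-\lambda v)+\lambda y'$ and $\Omega'-\lambda v\subseteq\Omega$. Integrating the derivative of $Q_\pi$ in direction $f$ and translating $w$ gives
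\begin{multline*}
\int_{\Omega'}Q_\pi\big(\Lambda^3y(w)\big)\,dw\le\int_\Omega Q_\pi\big(\Lambda^3(y(w)+y')\big)\,dw\\
+\Lambda^3W\int_0^1\!\!\int_\Omega\norm{\nabla^\perp Q_\pi\big(\Lambda^3(y(w)+\lambda y')\big)}\,dw\,d\lambda.
\end{multline*}
The first term on the right is the probability of $\pi$ in run $j+1$. In the second term, the points at which the gradient is evaluated do not depend on $t$ or $\pi$. By Lemma~\ref{lem:grad}, these terms contribute $O(\Lambda^3WN^5/b^2)=O(WN^5/\Lambda)$ when summed over $\pi$ and averaged over $t$.

The total variation distance is the sum over $\pi$ of the positive part of the difference between its probabilities in runs $j$ and $j+1$. Transcripts that are not good contribute at most \eqref{eq:bad} on average. Weights in $\Omega\setminus\Omega'$ contribute at most $\eta$, by (ii). The rest was just bounded. Averaging over the variables that we fixed proves \eqref{eq:step}.
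\end{proof}

\section{Projective Clustering Lower Bounds}\label{sec:lower}
\subsection{Dynamic Streams}\label{sec:dynamic}
Constants in this section depend on $k$, $s$, and $p$. Let $D$ be a sufficiently large integer, and put $D_j=D^{200^{J-j}}$ for $0\le j\le J$.

\paragraph{The levels.}
Divide $1,\dots,J$ into $s-1$ consecutive groups of $l=\lfloor(k-1)/2\rfloor$ levels. Within each group, let $\ell_j$ take the values $2l-1,2l-3,\dots,1$ in this order. Let $\Theta_j$ be an independent $(\ell_j,\alpha_j,m_j)$-gadget with map $T_j$, where
\[\alpha_j=D_j^{-80},\qquad m_j=D_j^3.\]

\paragraph{The signal.}
Let $q=\lfloor D^{1/(4pk^2)}\rfloor$, so that $q\ge s$ and $kq+1\le D^{1/4}$. For $1\le i\le kq+1$, put
\[t_i=\frac i{kq+1},\qquad x_i=(t_i,t_i^2,\dots,t_i^{k-1},1)\in\cB,\qquad h_i=t_i^k.\]
We call the numbers $h_i$ \emph{heights}.

\paragraph{The rows.}
Let $G=D_0^2/(\alpha_1\cdots\alpha_J)$. The universe is $U=\{-7G,\dots,7G\}^{k+1}$, and we set $N=|U|$ and $\Lambda=N^{\lceil p\rceil+7}$. For $1\le j\le J+1$, a point $z\in\cB$, and a height $h$, let $\row_j(z,h)\in U$ be the result of rounding each coordinate of
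\[\big(G\,T_1\cdots T_{j-1}z,\ D_0^2h\big)\]
to the nearest integer. The layers are as follows.
\begin{itemize}
\item For $j\le J$, layer $j$ has the row $\row_j(z,h)$ for each near or far point $z$ of $\Theta_j$ and each height $h$. Its width is $D_j^{80}$ if $z$ is near and $D_j^{-5}$ if $z$ is far.
\item Layer $J+1$ has the rows $\row_{J+1}(x_i,h_i)$, each of width $1$.
\end{itemize}

\begin{lemma}\label{lem:layered}
This is a $(J,D,D^{-1/2})$-layered instance, and its widths sum to $O(D_0)$.
\end{lemma}
\begin{proof}
For $0\le j\le J$, both the size and the total width of layer $j+1$ are at most $D_j$. This gives the second claim. For the first, take $\beta_j=\alpha_j^{1/8}=D_j^{-10}$.

To check (i), fix $\varphi$ and all gadgets other than $\Theta_j$. Each row of layer $j+1$ then has the form $\row_j(T_jx,h)$ for a fixed $x\in\cB$ and a fixed height $h$. Apply Lemma~\ref{lem:hide} to the map $z\mapsto\varphi(\row_j(z,h))$. By a union bound over layer $j+1$, the failure probability is
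\[D_j\cdot O\big(D\cdot D_j^{-3}+D\cdot D_j^{-20}\big)=O(1/D).\]
To check (ii), note that $\rho_j\le D_j^{-9}$, so
\[\sum_{i\in I_j}\frac{2\rho_j}{\sigma_i}\le2D_j^{-9}D^{1/4}\big(D_j^3D_j^5+1\big)=O(D^{-3/4}).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:gap}
There is a number $\Delta\ge1$ such that every outcome of $\str(y^{(J)})$ has $\OPT_s\le\Delta$, and every outcome of $\str(y^{(J+1)})$ has $\OPT_q\ge D\Delta$.
\end{lemma}
\begin{proof}
Consider $\str(y^{(J)})$ first. Let $H^0\subset\R^k$ be the hyperplane on which the first coordinate vanishes. For each group, with last level $j'$, take the subspace $(T_1\cdots T_{j'}H^0)\times\R$. Apply Observation~\ref{obs:map} to the levels $j=j',j'-1,\dots$ of the group in turn. At level $j$, the normal of $T_{j+1}\cdots T_{j'}H^0$ is supported on the first $\ell_j$ coordinates, so $T_j\cdots T_{j'}H^0$ contains the near points of $\Theta_j$. Hence, before rounding, our subspace contains all near rows of the group.

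As the $s$-th subspace, take $\R^k\times\{0\}$. The multiplicities satisfy $Y/\Lambda^3\le y^{(J)}+1/\Lambda$ coordinatewise. After division by $\Lambda^3$, the cost has three parts.
\begin{itemize}
\item The near rows have total weight $O(D_0)$ and are at distance $O(1)$.
\item The far rows have total weight $O(D^{-7/4})$ and are at distance at most $D_0^2$.
\item The additive term $1/\Lambda$ contributes at most $N(7G)^p/\Lambda\le1$.
\end{itemize}
Thus $\OPT_s=O(\Lambda^3D_0^{2p}D^{-7/4})$.

Now consider $\str(y^{(J+1)})$. By the Vandermonde formula, any $k+1$ of the vectors $(x_i,h_i)$ form a matrix with absolute determinant at least $(kq+1)^{-k(k+1)/2}$. Its norm is $O(1)$, so its least singular value is $\Omega(q^{-k^2})$. By Observation~\ref{obs:map}, the map $(x,h)\mapsto(G\,T_1\cdots T_Jx,D_0^2h)$ has least singular value $\Omega(D_0^2)$. Rounding changes singular values by $O(1)$. Any $k+1$ signal rows therefore form a matrix with least singular value $\Omega(D_0^2q^{-k^2})$.

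Among any $q$ subspaces of dimension $k$, one is the nearest subspace of $k+1$ signal rows. Multiplying these rows by its unit normal shows that one of them is at distance $\Omega(D_0^2q^{-k^2})$. That row has multiplicity at least $\Lambda^3$, so $\OPT_q=\Omega(\Lambda^3D_0^{2p}D^{-1/4})$. The two bounds differ by a factor of $\Omega(D^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=\lfloor D/(4J)\rfloor$. The lengths and entries of the streams above are at most $D^C$ for a constant $C$. Given $n$, take $D=\lfloor n^{1/C}\rfloor$. Choose $c>0$ so that $n^c\le q$ for all large $n$.

By Lemma~\ref{lem:layered} and Theorem~\ref{thm:layer}, the outputs of a $J$-pass algorithm with $S$ bits on the two streams are within total variation distance $O(D^{-1/2})$. On the other hand, $\OPT_s\ge\OPT_q$. So by Lemma~\ref{lem:gap}, an $n^c$-approximation to $\OPT_s$ distinguishes the streams with advantage at least $1/3$. This proves the first part.

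For the second part, suppose that an algorithm with $n^c$ bits finds the subspaces in $J-1$ passes. Keep its final state, which determines them. In one more pass, maintain their cost, rounding the cost of each row to a multiple of $1/n$. This takes $O(\log n)$ more bits and has additive error at most $1$.

On $\str(y^{(J)})$, the result is at most $n^c\Delta+1$ with probability at least $2/3$. On $\str(y^{(J+1)})$, it is at least $D\Delta-1$ whenever at most $q$ subspaces are output. This again distinguishes the streams in $J$ passes with fewer than $S$ bits, a contradiction.
\end{proof}

\paragraph{Affine hyperplanes.}
Every row of every layer has $k$-th coordinate $G$. We may restrict $U$ to this slice, which is a copy of $\R^k$. The subspaces chosen in Lemma~\ref{lem:gap} meet the slice in affine hyperplanes, and the same three cost bounds hold for them. Conversely, the distance to an affine hyperplane of the slice is at least the distance to its linear span. So Theorem~\ref{thm:main} also holds for fitting $s$ affine hyperplanes in $\R^k$.

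\subsection{Turnstile Streams}\label{sec:turnstile}
In set-disjointness, Alice and Bob hold subsets of $[m]$ that share at most one element, and they must decide whether the subsets intersect. This requires $\Omega(m)$ bits of communication for success probability $2/3$ \cite{Raz92}.

\begin{proof}[Proof of Theorem~\ref{thm:turnstile}]
For $1\le j\le s-1$, let $H_j\subset\R^{k+1}$ be the hyperplane $z_1+(j-1)z_2=0$. Insert $(k-1)s+1$ integer rows from each $H_j$, any $k$ of which are linearly independent. Every solution of cost zero must include $H_1,\dots,H_{s-1}$. Also insert $e_1$, and $e_1+e_j$ for $4\le j\le k+1$. These rows lie on none of the $H_j$.

The matrix has $m=\lfloor n/4\rfloor$ further rows, initially zero. For each $i$ in her set, Alice adds $e_1$ to row $i$. For each $i$ in his set, Bob adds $e_2+ie_3$ to row $i$. Rows changed only by Bob lie in $H_1$.

If the sets meet in $i$, then the row $e_1+e_2+ie_3$ lies on none of the $H_j$. There is then a unique solution of cost zero, and its last subspace is
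\[\spn(e_1,\ e_2+ie_3,\ e_4,\dots,e_{k+1}).\]
An approximation within any finite factor must return this solution, which reveals $i$. The players simulate the algorithm and verify the candidate with $O(\log n)$ further bits. An algorithm with $P$ passes and $S$ bits thus gives a protocol with $2PS+O(\log n)$ bits, so $S=\Omega(n/P)$.
\end{proof}

\end{document}
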